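# Every Finite Bounded Poset Is a Hierarchy of Causal Levels

Claude

*Autonomous unpublished manuscript*

**Abstract**

A causal abstraction relates a detailed causal Bayesian network (CBN) to a coarse one. We ask which partial orders can be formed by the models that lie between the two. Englberger and Dhami [2026] proved that abstractions respecting a fixed causal order always have pushouts, so in their setting the intermediate models form a lattice. We show that these lattices are very special: each step fuses two adjacent variables or identifies two values, and the steps available at any point generate a product of partition lattices. Our main theorem shows that, without the order, every conceivable hierarchy occurs. Let $N$ be a positive CBN with two or more variables, each taking at least two values, and let $Q$ be a finite poset with distinct least and greatest elements. Then there are arbitrarily large positive CBNs abstracting to $N$ whose intermediate models form exactly $Q$. In particular, a model on two binary variables can be an exact abstraction of an arbitrarily large system with no causal model in between.

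## 1 INTRODUCTION

A system can often be described causally at several levels, and causal abstractions make the relation between two such descriptions precise. Abstractions compose, which suggests that a coarse description can be reached by a sequence of small simplifications. This leads to a basic question: *Which hierarchies of intermediate descriptions can occur between two causal models?*

Suppose that a large physiological model abstracts exactly to a model with one binary cause and one binary effect. One might expect models of intermediate size, for instance at the level of organs. One might also expect any two of them to have a finest common simplification. Englberger and Dhami [2026] establish the second property under one assumption: the variables carry a total order compatible with the causal graph, and abstractions group only consecutive variables. They introduce the order to avoid cycles. The usual definitions of abstraction do not include it.

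For an abstraction $f:M\to N$, we call a factorization $M\twoheadrightarrow K\twoheadrightarrow N$ a *level* of $f$. We study the poset of levels in two settings:

1. **With the order**, both expectations are correct. We determine all covering steps and the joins that they generate (Theorem 1).
2. **Without the order**, both can fail, and every finite poset with a top and a bottom occurs (Theorem 2). The coarse model $N$ can be prescribed in advance, and all probabilities can be kept positive.

The second result is our main contribution. It identifies the poset of *all* levels, over all groupings of variables and all coarsenings of their values. Most of the work lies in excluding unwanted levels.

## 2 RELATED WORK

Our abstractions are the surjective causal maps of Englberger and Dhami [2026]. They belong to the line of work of Rubenstein et al. [2017], Beckers and Halpern [2019], and Rischel and Weichwald [2021]. Interventions act on whole clusters of variables; Fan and Zhang [2026] discuss this choice.

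Three earlier results give structure to families of abstractions. The first is the pushout theorem of Englberger and Dhami [2026], which prompted our question. Second, Madaleno et al. [2026] show that the acyclic clusterings of a DAG form a lattice and can all be reached by repeated two-way splits. Their setting is graphical, so coarsening values cannot remove an edge. Third, Geiger et al. [2025, Section 2.3.3] decompose constructive abstractions of deterministic models into marginalizations, variable merges and value merges. They allow cyclic models and note that these operations can create cycles. Theorem 2 shows that among acyclic probabilistic models there is in general no lattice, and no decomposition into steps of bounded size. The identification of values with equal effects, used in Theorem 1, goes back to lumpability [Kemeny and Snell, 1960] and causal feature learning [Chalupka et al., 2016].

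List [2019] argues that levels of description need not be linearly ordered. We know of no earlier determination of which orders are possible for causal models. The analogous question in universal algebra is classical. Every algebraic lattice is a congruence lattice [Grätzer and Schmidt, 1963], while a recent preprint reports that some finite lattice is not the congruence lattice of a finite algebra [OpenAI, 2026]. We use neither result. Our proof uses three standard devices: auxiliary Boolean variables for gates, a union bound for a random function, and the polynomial genericity argument familiar from Meek [1995].

## 3 BACKGROUND

### 3.1 POSETS

We call a poset *bounded* if it has a least element and a different greatest element. An element $y$ *covers* $x$ if $x<y$ and nothing lies strictly between them. An *atom* is a cover of the least element. A finite lattice is *atomistic* if each element is a join of atoms. The *partition lattice* $\Pi_k$ consists of the partitions of a $k$-element set, with finer partitions below coarser ones.

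### 3.2 CAUSAL BAYESIAN NETWORKS AND ABSTRACTIONS

A CBN $M$ has a finite set $V_M$ of variables with finite nonempty domains, a DAG on $V_M$, and mechanisms $p^M(v\mid \mathrm{pa}(v))$. Graphs are minimal: $r\to v$ is an edge exactly when the mechanism of $v$ depends on $r$. The model is *positive* if all entries of all mechanisms are positive. A *state* of a set of variables assigns a value to each of them. Interventional distributions are given by the truncated factorization.

**Definition 1** (Abstraction). *An abstraction $(\eta,\tau):M\to K$ consists of a surjection $\eta:V_M\to V_K$, whose fibers are called* clusters*, and surjections $\tau_c:\mathrm{dom}(\eta^{-1}(c))\to\mathrm{dom}(c)$ for $c\in V_K$, such that*

$$\tau_*\,p^M_{\mathrm{do}(\eta^{-1}(\mathbf v)=z)}=p^K_{\mathrm{do}(\mathbf v=\tau(z))}$$

*for all $\mathbf v\subseteq V_K$ and all states $z$ of $\eta^{-1}(\mathbf v)$. If $M$ and $K$ carry topological total orders and $\eta$ is monotone, the abstraction is* ordered.

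Abstractions compose, and the ordered ones form the category $\mathbf{CM}_{\mathrm{abs}}$. Theorem 3 of Englberger and Dhami [2026] states that any two morphisms of $\mathbf{CM}_{\mathrm{abs}}$ with a common source have a pushout.

For $\mathbf C\subseteq V_M$ and a state $z$ of the other variables, the *response* $R_{\mathbf C}(\cdot\mid z)$ is the law of $\mathbf C$ under $\mathrm{do}(z)$. For a cluster $\mathbf C=\eta^{-1}(c)$, Definition 1 gives

$$(\tau_c)_*\,R_{\mathbf C}(\cdot\mid z)=p^K\big(c\mid \tau(z)|_{\mathrm{pa}(c)}\big).\tag{3.1}$$

Thus the left side depends on $z$ only through $\tau(z)$. Moreover, $K$ has an edge $c'\to c$ exactly when changing $z$ on $\eta^{-1}(c')$ can change the left side. In particular, each edge of $K$ comes from an edge of $M$, so the edge-reflection condition of Englberger and Dhami holds automatically.

## 4 THE POSET OF LEVELS

We identify abstractions out of $M$ that differ only by renaming the variables and values of the target. An abstraction is then specified by its clusters and by which states of each cluster it identifies.

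**Definition 2** (Levels). *For abstractions $g,g'$ out of $M$, write $g\le g'$ if $g'=h\circ g$ for some abstraction $h$. The poset of* levels *of $f:M\to N$ is*

$$\mathrm{Lev}(f)=\{g: g\le f\}.$$

*If $f$ is ordered, $\mathrm{Lev}_{\mathrm{ord}}(f)$ is the subposet of levels whose clusters are intervals.*

We often name a level by its target. The least level is $M$ and the greatest is $N$.

**Proposition 4.1.** *We have $g\le g'$ if and only if each cluster of $g$ lies in a cluster of $g'$, and $g'$ identifies any two states of $M$ that $g$ identifies.*

*Proof.* See Section 7.2. $\square$

The target of a level with interval clusters inherits a total order, which is topological by edge reflection. So $\mathrm{Lev}_{\mathrm{ord}}(f)$ consists of the factorizations of $f$ in $\mathbf{CM}_{\mathrm{abs}}$. The pushout of two such levels maps to $N$ and is their least upper bound. Being finite with a least element, $\mathrm{Lev}_{\mathrm{ord}}(f)$ is therefore a lattice.

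## 5 WHICH HIERARCHIES OCCUR

### 5.1 LEVELS THAT RESPECT A CAUSAL ORDER

An ordered model has two kinds of *elementary* abstraction. A *fusion* replaces two consecutive variables by their pair and loses no information. An *identification* merges two values of one variable that no other mechanism distinguishes.

**Theorem 1** (Ordered levels). *Let $f:M\to N$ be an ordered abstraction and let $K\in\mathrm{Lev}_{\mathrm{ord}}(f)$.*

1. *The covers of $K$ in $\mathrm{Lev}_{\mathrm{ord}}(f)$ are its elementary abstractions that lie below $N$.*
2. *The joins of sets of covers of $K$, with $K$ as the empty join, form a product of partition lattices.*

*Consequently, an atomistic lattice is isomorphic to some $\mathrm{Lev}_{\mathrm{ord}}(f)$ if and only if it is a finite product of partition lattices.*

*Proof.* See Section 7.2. $\square$

An ordered abstraction can thus be carried out while losing at most one variable at a time. Small hierarchies are already excluded. For example, there cannot be exactly four intermediate levels that are pairwise incomparable, since the only products of partition lattices of height two are $\Pi_2\times\Pi_2$ and $\Pi_3$.

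### 5.2 ARBITRARY LEVELS

Without the order, a fusion and an identification may be possible only together.

**Example 1** (A step that cannot be divided). Let $u,r,v$ be binary, with edges $u\to r\to v$ and $u\to v$. Suppose that the mechanism of $v$ depends on $r$ only when $u=0$. Group $u$ and $v$ into a variable $W$, and identify the states $(0,0)$ and $(0,1)$. This hides the whole effect of $r$ on $v$ and gives an abstraction with graph $W\to r$.

There is no level strictly in between. Grouping $u$ and $v$ without the identification creates a cycle through $r$. Identifying the values of $u$ or of $v$ alone loses information that $W$ retains.

**Theorem 2** (Every hierarchy occurs). *Let $N$ be a positive CBN with at least two variables, each having at least two values. Let $Q$ be a finite bounded poset and let $m\in\mathbb N$. Then there are a positive CBN $M$ with at least $m$ variables and an abstraction $f:M\to N$ such that*

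$$\mathrm{Lev}(f)\cong Q.$$

*Proof.* See Section 7.2. $\square$

The proof uses steps like Example 1 as switches. Activating a switch contracts two vertices, which can create cycles. It also deletes some edges, which can break cycles. We use these two effects to impose Boolean constraints on the set of active switches.

Unwanted levels are excluded in three ways:

- We refine only two variables of $N$. At every intended level below $N$, their parts alternate along a directed path, so any further fusion creates a cycle.
- We choose the two domain maps at random. As long as a variable of $N$ remains split, its parts can then forget nothing except what the switches hide.
- We choose the mechanisms generically, subject to $f$ being an abstraction. Once both variables are unsplit, nothing finer than $N$ is then consistent.

The hypothesis of two variables is needed. If $N$ has one variable, then $f$ is ordered for every topological order of $M$, and Theorem 1 gives at least $|V_M|$ levels.

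### 5.3 CONSEQUENCES

**Corollary 1** (Arbitrarily large gaps). *Every $N$ as in Theorem 2 is the target of abstractions from arbitrarily large positive CBNs with no level strictly in between. When $|V_M|\ge|V_N|+2$, such an abstraction is not a composite of ordered abstractions, even if the orders may be chosen anew at each step.*

*Proof.* Take $Q$ with two elements. In any factorization of $f$, all factors but one are isomorphisms. If the remaining factor were ordered, Theorem 1 would supply an intermediate level. $\square$

A search that simplifies a model through valid acyclic abstractions, removing a bounded number of variables at each step, can therefore miss a two-variable description. This holds for every choice of the bound.

**Corollary 2** (No canonical merge without the order). *For every $k\ge2$, some positive CBN has two abstractions with at least $k$ distinct minimal common abstractions. In particular, the category of CBNs and arbitrary abstractions does not have all pushouts.*

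*Proof.* Let $Q$ consist of a bottom, two atoms, $k$ incomparable elements above both atoms, and a top. The set $\mathrm{Lev}(f)$ is downward closed among all abstractions of $M$. So the $k$ elements remain minimal upper bounds of the atoms in that larger poset. A pushout would be a least upper bound. $\square$

## 6 CONCLUSION AND FUTURE WORK

We determined which posets occur as the levels between two finite causal models: all finite posets with a top and a bottom. The causal order of Englberger and Dhami is therefore a substantial assumption. It guarantees both canonical merging and gradual abstraction, and neither survives its removal, even over a fixed model with two binary variables.

Our construction uses large domains and exact cancellations. We do not know whether Theorem 2 holds with binary variables in $M$, or what its counterpart for approximate abstractions should be. In the ordered case, Theorem 1 characterizes the atomistic lattices that occur, and a characterization of the remaining ones is open.

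## References

Sander Beckers and Joseph Y. Halpern. Abstracting causal models. In *AAAI*, 2019.

Krzysztof Chalupka, Pietro Perona, and Frederick Eberhardt. Multi-level cause-effect systems. In *AISTATS*, 2016. arXiv:1512.07942.

Markus Englberger and Devendra Singh Dhami. Canonically gluing causal models along shared substructures. In *UAI*, PMLR 337:1474–1497, 2026.

Shunxing Fan and Jiji Zhang. Characterizing constructive causal abstraction via intervention composition. arXiv:2612.29649, 2026.

Atticus Geiger et al. Causal abstraction: A theoretical foundation for mechanistic interpretability. *Journal of Machine Learning Research*, 26(83):1–64, 2025.

George Grätzer and E. Tamás Schmidt. Characterizations of congruence lattices of abstract algebras. *Acta Scientiarum Mathematicarum (Szeged)*, 24:34–59, 1963.

John G. Kemeny and J. Laurie Snell. *Finite Markov Chains*. Van Nostrand, 1960.

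Christian List. Levels: Descriptive, explanatory, and ontological. *Noûs*, 53(4):852–883, 2019.

Francisco Madaleno, Pratik Misra, and Alex Markham. Coarsening causal DAG models. arXiv:2601.10531, 2026.

Christopher Meek. Strong completeness and faithfulness in Bayesian networks. In *UAI*, 1995.

OpenAI. Finite congruence lattices: Characterization and undecidability. Preprint, github.com/openai/math, 2026.

Eigil F. Rischel and Sebastian Weichwald. Compositional abstraction error and a category of causal models. In *UAI*, 2021.

Paul K. Rubenstein et al. Causal consistency of structural equation models. In *UAI*, 2017.

## 7 APPENDIX

### 7.1 ADDITIONAL REMARKS

*Remark 7.1* (Hidden confounders add no levels). Step 5 of the proof of Theorem 2 uses only the acyclicity of the intermediate model and Eq. (3.1). In an acyclic model with hidden confounders, the law of one variable under an intervention on all others still depends only on its parents. Allowing such intermediate models therefore leaves the poset unchanged.

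*Remark 7.2* (Size). The construction replaces two variables of $N$ by $2n$ variables, where $n=O(|Q|^3+m)$. For fixed $N$, their domains have size $O(n\log n)$.

### 7.2 PROOFS

#### Proof of Proposition 4.1

Necessity is clear. Conversely, the two conditions define surjective node and domain maps $h$ with $g'=h\circ g$. To see that the domain map factors over clusters, take two states of a $g'$-cluster with the same image under $g$. Extend them by a common state outside the cluster. The extensions are identified by $g$, and hence by $g'$.

Finally, an intervention on a union of $h$-clusters lifts to $M$ by surjectivity. The intervention identities for $g$ and $g'$ at this lift give the identity for $h$. $\square$

#### Proof of Theorem 1

For a variable $v$ of $K$, write $d\equiv_v d'$ if replacing $d$ by $d'$ never changes another variable's mechanism or the image of a state in $N$. Choose a partition $\pi_v$ refining $\equiv_v$ for each $v$. Also choose a set $S$ of pairs of consecutive variables, each pair lying in one cluster of $K\to N$.

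These choices define an ordered level $K(S,\pi)$. First replace each value by its block. Mechanisms depend on their parents only through these blocks, so the sum of a truncated factorization over a product of blocks is again a truncated factorization. Then fuse the pairs in $S$. This is an abstraction because a product of consecutive mechanisms is a kernel given the earlier variables.

By Proposition 4.1, $K(S,\pi)\le K(S',\pi')$ exactly when $S\subseteq S'$ and every $\pi_v$ refines $\pi'_v$. These levels thus form a product of partition lattices, with a factor $\Pi_2$ for each possible fusion. The same proposition shows that $K(S,\pi)$ is the join of the elementary abstractions below it.

It remains to show that every ordered level $L>K$ lies above an elementary one. If a cluster of $K\to L$ has several variables, it contains two consecutive ones, and we fuse them. Otherwise, let $v$ be the last variable at which $L$ identifies two values $d\ne d'$. Later variables keep their exact values, so by Eq. (3.1) their mechanisms do not distinguish $d$ from $d'$. Earlier mechanisms do not read $v$. Since also $L\le N$, we have $d\equiv_v d'$, and this identification lies below $L$.

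This proves both parts, and hence that an atomistic $\mathrm{Lev}_{\mathrm{ord}}(f)$ is a product of partition lattices. Conversely, an abstraction between one-variable models whose domain map has fibers of sizes $k_1,\dots,k_r$ has the lattice $\prod_i\Pi_{k_i}$. $\square$

#### Switch networks

We first isolate the combinatorial part of Theorem 2.

**Definition 3.** *A* switch network *$H$ has a finite totally ordered vertex set, forward-pointing arrows, and a family of disjoint pairs $e=(e^-,e^+)$ called* switches*. We call $e^-$ the* tail *and $e^+$ the* head*. Vertices in no switch are* plain*. Each arrow is* hard*,* soft*, or a* link*, and parallel arrows are allowed. We require that:*

- *soft arrows end at heads, and links both start and end at heads;*
- *each switch has a soft arrow $e^-\to e^+$;*
- *there are at least four vertices, the first three are plain and form a hard path, and the last is plain.*

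*For a set $X$ of switches, obtain $H_X$ by deleting the soft arrows and links into $e^+$ and then identifying $e^-$ with $e^+$, for every $e\in X$. The set $X$ is* admissible *if $H_X$ is acyclic (loops count as cycles) and every link from the head of a switch in $X$ ends at the head of a switch in $X$. The network is* tight *if, for every admissible $X$, some directed path visits all vertices of $H_X$.*

**Lemma 7.3.** *Let $Q'$ be a finite poset with a least element $0$, and let $m\in\mathbb N$. There is a tight switch network with at least $m$ vertices whose admissible sets, ordered by inclusion, form a copy of $Q'$.*

*Proof.* **Step 1: Boolean constraints.** Take a Boolean unknown $x_i$ for each $i\in Q'\setminus\{0\}$ and impose

$$x_j\le x_i\quad(i\le j),\qquad x_i\wedge x_j\le\bigvee_{l\ge i,j}x_l\quad(i\ne j),$$

where an empty disjunction is $0$. The constraints say that $\{0\}\cup\{i:x_i=1\}$ is downward closed and directed. A finite set of this kind has a greatest element. So the solutions, ordered coordinatewise, form a copy of $Q'$.

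Introduce an auxiliary unknown for each binary conjunction, each binary disjunction and the constant $0$. The new unknowns are monotone functions of the old ones, so the poset of solutions is unchanged. Every constraint now has one of the forms

$$x=0,\qquad x\le y,\qquad z=x\vee y,\qquad z=x\wedge y.$$

For each disjunction, also include $x\le z$ and $y\le z$. For each conjunction, also include $z\le x$ and $z\le y$.

**Step 2: Blocks.** Each switch will have an unknown as its *type*. Within a block, $x^-,x^+$ denote the ends of a new switch of type $x$. The symbol $[x]$ denotes the head of another new switch of type $x$, whose tail is placed elsewhere. The symbol $\bullet$ denotes a plain vertex. Unless stated otherwise, arrows into bracketed vertices are soft and all other arrows are hard. Each switch also has the soft arrow required by Definition 3.

Create one block for each constraint:

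| Constraint | Block |
|---|---|
| $x=0$ | $x^-\to\bullet\to x^+$ |
| $x\le y$ | $x^-\to[y]\to x^+$ |
| $z=x\vee y$ | $z^-\to[x]\to[y]\to z^+$ |
| $z=x\wedge y$ | $x^-\to[z]\to[x]\to y^-\to x^+\to[y]\to y^+$, with $[z]\to[y]$ and $[z]\to y^+$ |

For each unknown $x$, create also a *master switch* $\mu_x$ of type $x$ and an *opening block* $\mu_x^-\to[x]$. Arrange the blocks in this order:

1. the tails of the bracketed switches, each as its own block;
2. the opening blocks;
3. the constraint blocks;
4. the heads $\mu_x^+$, each as its own block.

Put plain separating vertices before, between and after the blocks. For a block between separators $s$ and $s'$, add $s\to s'$ and $s\to w\to s'$ for each vertex $w$ of the block, except that we omit $\mu_x^-\to s'$. Prepend a hard path of plain vertices leading to the first separator, long enough to meet the size requirements. If there are no unknowns, this path is the whole network.

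Finally, for each switch $e\ne\mu_x$ of type $x$, add a soft arrow $\mu_x^-\to e^+$, a hard arrow $e^+\to\mu_x^+$, and a link $e^+\to\mu_x^+$. All arrows point forward.

**Step 3: Admissible sets are solutions.** Let $X$ be admissible, and let $e\neq\mu_x$ have type $x$. If $e\in X$, the link forces $\mu_x\in X$. If $\mu_x\in X$ and $e\notin X$, then $\mu_x^-\to e^+\to\mu_x^+$ becomes a cycle. Hence $X$ consists of the switches whose type equals $1$ under some assignment.

A violation of $x=0$ or $x\le y$ closes a cycle in its block. Given the inequalities, the only possible violation of $z=x\vee y$ is $(x,y,z)=(0,0,1)$, which again closes a cycle. The only possible violation of $z=x\wedge y$ is $(1,1,0)$. Writing $x^\circ$ for the contraction of $x^-$ and $x^+$, this gives the cycle $y^\circ\to x^\circ\to[z]\to y^\circ$. So the assignment is a solution.

**Step 4: Solutions are admissible, and $H$ is tight.** Let $X$ come from a solution. The link condition holds because links join switches of the same type.

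Place each contracted bracketed switch at its tail; all arrows into its head have been deleted. Place each contracted master at its head; all arrows out of its tail have been deleted. All arrows not contained in a single block then point forward. An opening block is either unchanged or empty. A constraint block is unchanged if its unknowns are all $0$. In the other cases, order its remaining vertices as follows:

| Constraint | Unknowns equal to $1$ | Order |
|---|---|---|
| $x\le y$ | $y$ | $x^-,\ x^+$ |
| | $x,y$ | $x^\circ$ |
| $z=x\vee y$ | $x,z$ | $[y],\ z^\circ$ |
| | $y,z$ | $z^\circ,\ [x]$ |
| | $x,y,z$ | $z^\circ$ |
| $z=x\wedge y$ | $x$ | $y^-,\ x^\circ,\ [z],\ [y],\ y^+$ |
| | $y$ | $x^-,\ [z],\ [x],\ y^\circ,\ x^+$ |
| | $x,y,z$ | $y^\circ,\ x^\circ$ |

In each row, consecutive vertices are joined by an arrow and no arrow points backward. The separators join these paths into a path through all of $H_X$, with every arrow pointing forward. $\square$

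#### Proof of Theorem 2

Let $H$ be given by Lemma 7.3 for $Q$ with its greatest element removed, and let $n$ be its number of vertices. Let $A,B$ be the first two variables in a topological order of $N$. Their mechanisms can be written $p^N(\alpha)$ and $p^N(\beta\mid\alpha)$.

**Step 1: Variables and domain maps.** Each vertex $w$ of $H$ gives two variables $w_A,w_B$ with domain $D=\{0,\dots,q-1\}$, where $q$ will be large. Order them as in $H$, with $w_A$ directly before $w_B$. Call the sets $\mathbf A=\{w_A\}$ and $\mathbf B=\{w_B\}$ the two *colors*. Write $a,b$ for the variables of the first vertex. Write $t_A,t_B$ for those of the last vertex, and call them *terminal*. The variables of $N$ other than $A,B$ come after all of these.

Each switch $e$ gives two *pairs*, $(e^-_A,e^+_A)$ and $(e^-_B,e^+_B)$, whose second members we again call heads. For a subset $\mathbf C$ of a color, let $\approx_{\mathbf C}$ be the equivalence relation on its states generated by exchanging $(0,0)$ and $(0,1)$ on a pair contained in $\mathbf C$.

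For large $q$ there is a map $\tau_A:D^{\mathbf A}\to\mathrm{dom}(A)$, constant on $\approx_{\mathbf A}$-classes, with the following properties.

- **(T1)** If $\emptyset\ne\mathbf C\subsetneq\mathbf A$ and $y\not\approx_{\mathbf C}y'$, then $\tau_A(y,z)\ne\tau_A(y',z)$ for some state $z$ of $\mathbf A\setminus\mathbf C$.
- **(T2)** For each state of $\mathbf A\setminus\{t_A\}$, each value of $A$ is attained at two or more values of $t_A$.

To see this, let $k=|\mathrm{dom}(A)|\ge2$, and choose the values of $\tau_A$ independently and uniformly on the classes. For (T1), let $z_d$ be the constant state $d$, for $2\le d<q$. The states $(y,z_d)$ and $(y',z_d)$ lie in $2(q-2)$ distinct classes, since an exchange involves only values below $2$. So (T1) fails with probability at most $2^nq^{2n}k^{-(q-2)}$. Since $t_A$ belongs to no pair, (T2) fails with probability at most $q^{n-1}k(q+1)(1-1/k)^{q-1}$. Both bounds tend to $0$.

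Fix $q\ge3$, such a map $\tau_A$, and a map $\tau_B$ with the same properties for $\mathbf B$.

**Step 2: Mechanisms.** Define arrows between variables as follows:

- a hard arrow $w_A\to w_B$ for every vertex $w$;
- for every arrow $r\to w$ of $H$, an arrow $r_B\to w_A$ of the same kind;
- a link $e^+_A\to e^+_B$ for every switch $e$.

Each arrow joins opposite colors. The *sign* of $d\in D$ is $\sigma(d)=\mathbb I[d\ge2]$. A hard or soft arrow *transmits* the sign of its source, and a link transmits the exact value.

The mechanisms use tables whose rows are freely chosen positive probability vectors.

- The variable $a$ is uniform, and $b$ is drawn from a table indexed by $a$.
- Every other nonterminal $w\in\mathbf A\cup\mathbf B$ is drawn from a *main table* on $D$. It is indexed by the values of $a,b$ and by the signs transmitted along hard arrows into $w$.
- Suppose $w$ is the head of a pair $(u,w)$. If $u=0$ and the first draw lies in $\{0,1\}$, then $w$ is redrawn from a *second table* on $\{0,1\}$. This table is indexed by $a,b$ and by what the soft arrows and links into $w$ transmit.
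- For $t_A$, let $y$ be the state of the rest of $\mathbf A$. First draw $\alpha\in\mathrm{dom}(A)$ with probability
$$p^N(\alpha)+\varepsilon\,h(a)\,s(b)\,\gamma(\alpha).\tag{7.1}$$
Then draw $t_A$ from a row on the set $\{t:\tau_A(y,t)=\alpha\}$. These rows are indexed by $a,b$, the signs along hard arrows, $\alpha$, and the $\approx$-class of $y$.
- For $t_B$, do the same with $\tau_B$, first drawing $\beta$ from $p^N(\beta\mid\alpha)$, where $\alpha$ is the value of $\tau_A$.
- The remaining variables keep their mechanisms from $N$, reading $A,B$ through $\tau_A,\tau_B$.

In Eq. (7.1), we set $h(0)=q-1$ and $h(d)=-1$ for $d\ne0$. Thus $h$ sums to zero on $D$ but on no nonempty proper subset. The function $\gamma$ sums to zero and vanishes nowhere. Once the tables are fixed, we choose a nonzero $s$ supported on $\{0,1\}$ with $\mathbb E[h(a)s(b)]=0$. This is one linear equation in two unknowns. As $q\ge3$, the function $s$ is not constant.

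For small $\varepsilon$, these mechanisms define a positive CBN $M$. Let $f$ consist of $\tau_A$, $\tau_B$ and the identity on the remaining variables.

The map $f$ is an abstraction. If $\mathbf A$ is not intervened on, the perturbation in Eq. (7.1) has mean zero. This follows from $\sum h=0$ when $\mathbf B$ is intervened on, and from the choice of $s$ otherwise. So $\tau_A$ has law $p^N(\alpha)$. If $\mathbf B$ is not intervened on, then $\tau_B$ has law $p^N(\beta\mid\alpha)$ given everything before $t_B$. The remaining variables behave as in $N$.

**Step 3: Choice of the tables.** We claim that the tables and $\varepsilon>0$ can be chosen so that the following hold.

- **(G1)** Let $r\to w$ be an arrow, and let $\mathbf C\ni w$ be a subset of a color. Let $z,z'$ be states outside $\mathbf C$ in which the arrow transmits different values. If the arrow is soft or a link, with $w$ the head of $(u,w)$, assume that $u\in\mathbf C$ or $z_u=0$. Then $w$ has different laws under $R_{\mathbf C}(\cdot\mid z)$ and $R_{\mathbf C}(\cdot\mid z')$. If the arrow is hard and $w$ is not terminal, then even $\sigma(w)$ has different laws.
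- **(G2)** Let $E$ be a nonempty subset of a fiber of $\tau_A$. If $R_{\mathbf A}(E\mid z)$ depends on the state $z$ of $\mathbf B$ only through $\tau_B(z)$, then $E$ is the whole fiber. The same holds with the colors exchanged.

First take $\varepsilon=0$. Response probabilities are polynomials in the table entries. Finitely many polynomials, none vanishing identically on the product of open simplices, are simultaneously nonzero at some point of it. So we can treat the required inequalities one at a time.

For (G1), the table of $w$ that reads the arrow uses disjoint sets of rows under $z$ and $z'$. Changing the rows used under $z$ leaves the response to $z'$ fixed. It can, however, change the stated law under $z$:

- For a hard arrow into a nonterminal variable, shift mass to values of sign $1$. Redrawing does not affect the sign.
- For a soft arrow or link, shift mass to $0$ in the second table, which is used with positive probability.
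- For a terminal variable, shift each row's mass to its largest permitted value. By (T2), this increases the mean.

So some difference of the relevant probabilities is a nonzero polynomial.

For (G2), let $E\subseteq\tau_A^{-1}(\alpha)$. By (T2), choose $z,z'$ with the same image under $\tau_B$ and different values of $b$. All tables of color $\mathbf A$ use disjoint rows under $z$ and $z'$. If $R_{\mathbf A}(E\mid z)-R_{\mathbf A}(E\mid z')$ vanishes identically, then $R_{\mathbf A}(E\mid z)$ is therefore independent of the tables.

Let the rows tend to point masses. All tables are indexed by $a$. So for each $d\in D$ separately, we can prescribe any state $y_d\in\tau_A^{-1}(\alpha)$ with first coordinate $d$ as the outcome when $a=d$ and $\alpha$ is drawn. In this limit,

$$R_{\mathbf A}(E\mid z)=\frac{p^N(\alpha)}{q}\sum_{d\in D}\mathbb I[y_d\in E].$$

This is independent of the choices only if $E=E_F:=\{y\in\tau_A^{-1}(\alpha):y_a\in F\}$ for some $F\subseteq D$.

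For color $\mathbf B$, use two states of $\mathbf A$ with the same image and different values of $a$. Now the whole outcome, including $b$, can be prescribed within the fiber. So the corresponding difference vanishes identically only if $E$ is the whole fiber.

Fix tables at which all the nonzero polynomials above are nonzero. These finitely many inequalities persist for small $\varepsilon>0$. Only the sets $E_F$ remain, and for them

$$R_{\mathbf A}(E_F\mid z)=\frac1q\Big(|F|\,p^N(\alpha)+\varepsilon\,s(z_b)\,\gamma(\alpha)\sum_{d\in F}h(d)\Big).$$

If $\emptyset\ne F\ne D$, this varies with $z_b$. By (T2), $z_b$ can be varied while $\tau_B(z)$ stays fixed. This proves (G2).

**Step 4: Every admissible set gives a level.** Let $X$ be admissible. Make each pair of a switch in $X$ a cluster, and identify its states $(0,0)$ and $(0,1)$. Leave all other variables unchanged. We show that this defines an abstraction $M\to K_X$.

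Give a singleton cluster its mechanism from $M$. Give a cluster $(u,v)$ the product of the mechanism of $u$ and the main table of $v$, pushed forward along the identification. These kernels are functions of the coarse states of the other clusters. Indeed, signs, $\approx$-classes and the maps $\tau_A,\tau_B$ respect the identifications. The only other way to read a head is through a link. By admissibility, a link from a grouped pair enters only the second table of another grouped pair, and those tables are not used in the kernels.

Order the clusters along the path through $H_X$, with color $\mathbf A$ before $\mathbf B$ at each vertex, and put the remaining variables last. Since $H_X$ is acyclic, this path is a topological order. It begins at the first vertex of $H$, which has no incoming arrow, and ends at the last, which has no outgoing arrow. The tail of an uncontracted switch precedes its head because of its soft arrow. So every kernel reads only earlier clusters, and $K_X$ is a CBN.

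Now fix an intervention on a union of clusters, and sum the truncated factorization of $M$ over the preimage of a coarse state. The only coordinates that vary are the heads of those non-intervened grouped pairs whose state lies in $\{(0,0),(0,1)\}$. The factor of such a head is the main-table probability of $\{0,1\}$ times an entry of its second table. Apart from these second-table entries, every factor is constant over the sum. Summing over the heads from last to first removes those entries and leaves the truncated factorization of $K_X$.

Thus $K_X$ is an abstraction of $M$. By Proposition 4.1, it lies strictly below $N$, and $K_X\le K_{X'}$ if and only if $X\subseteq X'$.

**Step 5: There are no other levels.** Let $K$ be any level of $f$. It leaves the variables outside $\mathbf A\cup\mathbf B$ unchanged, and each of its other clusters lies in one color. We identify variables of $K$ with their clusters. Say that $K$ *retains* a quantity if that quantity is a function of the coarse state. Call a color *split* if it is not a single cluster.

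By (T1), two states that $K$ identifies on a cluster $\mathbf C$ of a split color are $\approx_{\mathbf C}$-equivalent. So $K$ retains all signs in that color and the exact value of its terminal variable. Combining (G1) with Eq. (3.1) gives:

$(\ast)$ *If $r\to w$ is hard and the color of $w$ is split, then $K$ retains $\sigma(r)$ and has an edge from the cluster of $r$ to the cluster of $w$.*

*Case 1: Neither color is split.* By acyclicity, one of $\mathbf A,\mathbf B$ receives no edge from the other. Each class of its identified states lies in a fiber of its map $\tau_A$ or $\tau_B$ and has a constant response probability. By (G2), these classes are the fibers. By Eq. (3.1), the classes of the other color then also satisfy the hypothesis of (G2). Hence $K=N$.

*Case 2: Exactly one color is split.* The first three vertices of $H$ give a hard path of six nonterminal variables with alternating colors. It contains a subpath $w\to r\to w'\to r'$ with $w,w'$ in the unsplit color. By $(\ast)$, $K$ retains $\sigma(w')$ and has an edge from the unsplit color to the cluster of $r$. Applying (G1) to $r\to w'$ gives the reverse edge. This contradicts acyclicity.

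*Case 3: Both colors are split.* Call a head *blurred* if $K$ does not retain its exact value. The pair of a blurred head lies in one cluster, by the definition of $\approx$.

Suppose a head $v$ is not blurred. Apply (G1), setting the tail of its pair to $0$ if that tail lies outside the cluster of $v$. Together with Eq. (3.1), this gives two facts:

1. Every soft arrow or link into $v$ induces an edge of $K$.
2. The source of every link into $v$ is not blurred.

Let $X$ be the set of switches whose pair of color $\mathbf A$ lies in one cluster. If $e\notin X$, then $e^+_A$ is not blurred.

Let $e\in X$. The hard arrow $e^-_A\to e^-_B$ induces an edge of $K$. If $e^+_A$ were not blurred, the soft arrow $e^-_B\to e^+_A$ would induce the reverse edge. So $e^+_A$ is blurred. By fact 2, $e^+_B$ is blurred too, so its pair also lies in one cluster. Applying fact 2 once more shows that $X$ satisfies the link condition of Definition 3.

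Each vertex $w$ of $H_X$ therefore determines clusters $\mathbf C_A(w)$ and $\mathbf C_B(w)$. By $(\ast)$ and fact 1, $K$ has the edges

$$\mathbf C_A(w)\to\mathbf C_B(w)\qquad\text{and}\qquad\mathbf C_B(r)\to\mathbf C_A(w)$$

for every vertex $w$ and every arrow $r\to w$ of $H_X$. A cycle in $H_X$ would give a closed directed walk in $K$. Hence $X$ is admissible.

By tightness, a directed path visits all vertices of $H_X$. It gives a directed walk in $K$ through all the clusters $\mathbf C_A(w),\mathbf C_B(w)$, which must therefore be pairwise distinct. So $K$ has exactly the clusters of $K_X$. On a singleton, $\approx$ is trivial. On a grouped pair, $\approx$ permits just one identification, and $K$ makes it because the head is blurred. Thus $K=K_X$.

The levels of $f$ are therefore the models $K_X$ for admissible $X$, together with $N$ above all of them. By Lemma 7.3, $\mathrm{Lev}(f)\cong Q$. $\square$
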